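\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title[Hilbertian Divergence Measures]{CLASSIFICATION OF CONTINUOUS INVARIANT HILBERTIAN DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the kernels on finite probability distributions that are continuous, unchanged by relabelling or splitting outcomes, and positive definite for every alphabet size. They are exactly the series
\[
a_0+\sum_{k\ge1}\int_{\R^k}\prod_{l=1}^k\Big(\sum_j p_j^{1/2+\ii\lambda_l}q_j^{1/2-\ii\lambda_l}\Big)\,d\mu_k(\lambda),
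\]
where $a_0\ge0$ and the $\mu_k$ are positive measures with summable masses. No sum form, smoothness or behaviour at the boundary of the simplex is assumed. We deduce the general form of a continuous invariant divergence measure that is a squared Hilbert space distance on every alphabet, and the best constants comparing it with \textit{Hellinger's discrimination}. We also find the continuous functions of any $f$-divergence that are positive definite on every alphabet. Taneja's \textit{AG and JS divergence of type $s$} is a squared Hilbert distance on every alphabet exactly for $-2\le s\le0$, and his \textit{J-divergence of type $s$} exactly for $s=1/2$. Finally, each of the above kernels has exactly one continuous, invariant, positive definite extension to density matrices of all sizes.
\end{abstract}

\maketitle

\section{Introduction}

For $n\ge1$ write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n):\ p_j>0,\ \sum_{j=1}^np_j=1\Big\},
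\]
and denote its closure by $\overline\Gamma_n$. We recall the classical symmetric measures of the difference between $P,Q\in\Gamma_n$.

\medskip
\textbf{$\bullet$ Hellinger Discrimination and Bhattacharyya Coefficient}
\[
h(P\|Q)=1-B(P\|Q),\qquad B(P\|Q)=\sum_j\sqrt{p_jq_j}.
\]

\textbf{$\bullet$ Triangular Discrimination and Symmetric Chi-square Divergence}
\[
\Delta(P\|Q)=\sum_j\frac{(p_j-q_j)^2}{p_j+q_j},\qquad
\Psi(P\|Q)=\sum_j\frac{(p_j-q_j)^2(p_j+q_j)}{p_jq_j}.
\]

\textbf{$\bullet$ Jensen-Shannon Divergence}
\[
I(P\|Q)=\frac12\sum_j\Big(p_j\ln\frac{2p_j}{p_j+q_j}+q_j\ln\frac{2q_j}{p_j+q_j}\Big).
\]

\textbf{$\bullet$ J-Divergence and Arithmetic-Geometric Divergence}
\[
J(P\|Q)=\sum_j(p_j-q_j)\ln\frac{p_j}{q_j},\qquad
T(P\|Q)=\sum_j\frac{p_j+q_j}2\ln\frac{p_j+q_j}{2\sqrt{p_jq_j}}.
\]

Taneja \cite{tan} placed these measures in two families $\V_s$ and $\W_s$, introduced the further measure $d=\frac14\W_{1/2}$, and proved
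\begin{equation}\label{chain}
\tfrac14\Delta\le I\le h\le4d\le\tfrac18J\le T\le\tfrac1{16}\Psi .
\end{equation}

A main reason for symmetrizing a divergence is to use it as a distance, and da Costa and Taneja \cite{dct} took up the metric question for the square roots of both families. The first three measures in (\ref{chain}) are known to be squared distances in Hilbert space \cite{ft,hb}. This property makes them usable in kernel methods, through kernels such as $\ln2-I$ and $e^{-tI}$ \cite{mar}. Fuglede \cite{fug} determined the homogeneous Hilbertian distances on the half-line. By summing over outcomes, Hein and Bousquet \cite{hb} obtained from his theorem Hilbertian measures of the form $\sum_jq_jf(p_j/q_j)$. In another direction, Schoenberg's theorem on spheres \cite{sch2} and its variant in \cite{vas} describe the positive definite functions of an inner product, such as $B$.

Each of these results prescribes the form of the measure in advance. We drop that restriction and keep only continuity and the invariance used by Chentsov \cite{che} to characterize the Fisher metric. Every measure obeying the data processing inequality has this invariance.

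Theorem \ref{main} classifies the continuous invariant kernels that are positive definite on every $\Gamma_n$. All of them are generated by the relative information of type $s$, taken on the line $\re s=1/2$. To our knowledge this classification is new. Section 4 gives the corresponding divergence measures and sharp inequalities for them. Section 5 treats functions of an $f$-divergence, and settles the metric and Hilbertian questions for $\V_s$ and $\W_s$. Section 6 extends the classification to density matrices.

\section{Generalized Measures and Invariant Kernels}

\subsection*{2.1. Measures of Type $s$}

The \textit{relative information of type $s$} and the two families of \cite{tan} are
\begin{align*}
\Phi_s(P\|Q)&=[s(s-1)]^{-1}\Big[\sum_jp_j^sq_j^{1-s}-1\Big],\\
\V_s(P\|Q)&=\Phi_s(P\|Q)+\Phi_s(Q\|P),\\
\W_s(P\|Q)&=\tfrac12\Big[\Phi_s\big(\tfrac{P+Q}2\big\|P\big)+\Phi_s\big(\tfrac{P+Q}2\big\|Q\big)\Big],
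\end{align*}
with limits taken at $s=0,1$. They include:
\begin{itemize}
\item[(i)] $\V_{1/2}=8h$, $\V_1=J$ and $\V_2=\frac12\Psi$;
\item[(ii)] $\W_{-1}=\frac14\Delta$, $\W_0=I$, $\W_{1/2}=4d$, $\W_1=T$ and $\W_2=\frac1{16}\Psi$.
\end{itemize}
We shall need complex values of $s$. For $\lambda\in\R$ put
\begin{equation}\label{Bl}
B_\lambda(P\|Q)=\sum_jp_j^{1/2+\ii\lambda}q_j^{1/2-\ii\lambda}
=1-\big(\tfrac14+\lambda^2\big)\Phi_{1/2+\ii\lambda}(P\|Q).
\end{equation}
This extends continuously to $\overline\Gamma_n\times\overline\Gamma_n$, and $|B_\lambda|\le B_0=B\le1$.

\subsection*{2.2. Invariant Kernels}

We regard a pair $(P,Q)$ as a list of \textit{letters} $(p_j,q_j)$. A \textit{kernel} is a complex function $\K(P\|Q)$ defined for all $P,Q\in\Gamma_n$ and all $n$. We call it:
\begin{itemize}
\item[(i)] \textit{continuous}, if it is continuous on each $\Gamma_n\times\Gamma_n$;
\item[(ii)] \textit{invariant}, if it is unchanged when the letters are permuted, and when a letter $(p,q)$ is split into $(tp,tq)$ and $((1-t)p,(1-t)q)$, $0<t<1$;
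\item[(iii)] \textit{positive definite}, if for every $n$ and all $P_1,\dots,P_r\in\Gamma_n$ the matrix $[\K(P_a\|P_b)]$ is positive semidefinite.
\end{itemize}
Read backwards, (ii) says that proportional letters may be \textit{merged}. Property (iii) means that $\K(P\|Q)=\langle v(P),v(Q)\rangle$ on each $\Gamma_n$, for some map $v$ into a Hilbert space. A measure $D$ is \textit{Hilbertian} if on every $\Gamma_n$ it has the form $\|v(P)-v(Q)\|^2$.

Three classical theorems will be used.
\begin{itemize}
\item[(a)] (Schoenberg \cite{sch1}) If $D$ is Hilbertian, then $e^{-tD}$ is positive definite for all $t>0$.
\item[(b)] (Bochner) A continuous function $\kappa$ on $\R^k$ is positive definite, meaning that all matrices $[\kappa(y_a-y_b)]$ are positive semidefinite, if and only if $\kappa(x)=\int e^{\ii\lambda\cdot x}d\mu(\lambda)$ for a finite positive measure $\mu$.
\item[(c)] (Bernstein; see \cite[Ch.~IV]{wid}) A continuous function on $[0,1]$ whose forward differences of all orders $k\ge0$ are nonnegative equals $\sum_ka_kt^k$ with $a_k\ge0$ and $\sum_ka_k<\infty$.
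\end{itemize}

\section{The Representation Theorem}

\begin{theorem}\label{main}
A kernel $\K$ is continuous, invariant and positive definite if and only if
\begin{equation}\label{rep}
\K(P\|Q)=a_0+\sum_{k\ge1}\int_{\R^k}\prod_{l=1}^kB_{\lambda_l}(P\|Q)\,d\mu_k(\lambda),
\end{equation}
where $a_0\ge0$, each $\mu_k$ is a positive Borel measure on $\R^k$ invariant under permutations of the coordinates, and $\sum_k\mu_k(\R^k)<\infty$. The number $a_0$ and the measures $\mu_k$ are unique.
\end{theorem}

The proof has two stages. We first show that $\K$ extends to the boundary of the simplex, and then expand it in a power series around the pairs with disjoint supports. Throughout 3.1 and 3.2, $\K$ is continuous, invariant and positive definite.

\subsection*{3.1. Extension to the Boundary}

By invariance, $\K(P\|P)$ is a constant. Hence
\[
\delta(P,Q)=\|v(P)-v(Q)\|=\big(2\K(P\|P)-2\re\K(P\|Q)\big)^{1/2}
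\]
is a bounded, continuous, invariant pseudometric. The first lemma turns a quadratic inequality for scalars into an inequality for $\delta$. Its use of many coordinates at once is in the spirit of Enflo \cite{enf}.

Let $X$ be a finite set with weights $w:X\to(0,\infty)$. A \textit{network} on $X$ is a symmetric array of conductances $\beta_{xy}\ge0$ with $\beta_{xx}=0$. Its \textit{mass} is $|\beta|=\sum_{x,y}\beta_{xy}w(x)$, so that the edge $\{x,y\}$ contributes $\beta_{xy}(w(x)+w(y))$. If $|\beta|<1$, let $E_\beta$ be the pair of distributions with one letter
\[
(\beta_{xy}w(x),\ \beta_{xy}w(y))
\]
for each ordered pair $(x,y)$ with $\beta_{xy}>0$, and a last letter $(1-|\beta|,1-|\beta|)$.

\begin{lemma}\label{net}
Let $\alpha,\beta$ be networks on $(X,w)$ with $|\alpha|+2|\beta|<1$. If
\begin{equation}\label{energy}
\sum_{x,y}\alpha_{xy}|u_x-u_y|^2\le\sum_{x,y}\beta_{xy}|u_x-u_y|^2\qquad\text{for all }u\in\mathbb C^X,
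\end{equation}
then $\delta(E_\alpha)\le\delta(E_\beta)$.
\end{lemma}

\begin{proof}
Choose numbers $\pi(x)>\sum_y(\alpha_{xy}+2\beta_{xy})$ with $\sum_x\pi(x)w(x)=1$, and put $Z=\sum_x\pi(x)$. Let $A_\beta$ be the stochastic matrix with off-diagonal entries $\beta_{xy}/\pi(x)$, and define $A_\alpha$ likewise. Both are self-adjoint on $\ell^2(\pi)$, and
\[
\langle u,(1-A_\beta)u\rangle=\tfrac12\sum_{x,y}\beta_{xy}|u_x-u_y|^2 .
\]
The diagonal entries of $A_\beta$ exceed $1/2$, so $A_\beta\ge0$ as an operator. By (\ref{energy}), $0\le A_\beta\le A_\alpha$. Therefore $A_\beta^{\otimes N}\le A_\alpha^{\otimes N}$ for every $N$.

For $\mathbf x\in X^N$, let $P_{\mathbf x}\in\Gamma_N$ be proportional to $(w(x_1),\dots,w(x_N))$, and put $\xi(\mathbf x)=v(P_{\mathbf x})$. Let $(x_l,y_l)$, $l\ge1$, be independent with law $\pi(x)A_\beta(x,y)/Z$. Then
\[
\mathbb E_\beta\,\delta(P_{\mathbf x},P_{\mathbf y})^2=2Z^{-N}\langle\xi,(1-A_\beta^{\otimes N})\xi\rangle ,
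\]
and similarly for $\alpha$. Applying the operator inequality to each coordinate of $\xi$ gives
\begin{equation}\label{expect}
\mathbb E_\alpha\,\delta(P_{\mathbf x},P_{\mathbf y})^2\le\mathbb E_\beta\,\delta(P_{\mathbf x},P_{\mathbf y})^2 .
\end{equation}

In $(P_{\mathbf x},P_{\mathbf y})$, merge the letters having the same value of $(x_l,y_l)$. By the law of large numbers, almost surely the merged pair eventually has a fixed alphabet and converges to the pair with letters
\[
\pi(x)A_\beta(x,y)\,(w(x),w(y)),\qquad A_\beta(x,y)>0 .
\]
Merging the letters with $x=y$ turns this limit into $E_\beta$. The same holds for $\alpha$. Since $\delta$ is continuous and bounded, we may let $N\to\infty$ in (\ref{expect}).
\end{proof}

\begin{lemma}\label{small}
Let $\omega(t)$ be the supremum of $\delta(P,Q)$ over all $n$ and all $P,Q\in\Gamma_n$ that agree outside a set of probability at most $t$. Then $\omega(t)\to0$ as $t\to0$.
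\end{lemma}

\begin{proof}
A \textit{swap of mass $\tau$} is a pair with letters $(p_j,q_j)$ and $(q_j,p_j)$, $1\le j\le r$, together with $(1-\tau,1-\tau)$, where $\tau=\sum_j(p_j+q_j)$. For $0<\gamma<1$, let $S_\gamma$ be the swap of mass $1/8$ with $r=1$ and $q_1/p_1=\gamma^2$. We claim that
\begin{equation}\label{swap}
\delta(S)\le\delta(S_\gamma)\quad\text{for every swap $S$ of mass }\tau<(1-\gamma)^2/48 .
\end{equation}

Fix integers $L,M\ge1$. For each $j$ build a separate path in three parts. Its weights first descend through $p_j,p_j\gamma^2,\dots,p_j\gamma^{2L}$. They then cross to $q_j\gamma^{2L}$ in $M$ steps of ratio $(q_j/p_j)^{1/M}$. Finally they ascend through $q_j\gamma^{2L},\dots,q_j\gamma^2,q_j$.

Let $\alpha$ join the two ends of each path with conductance $1$, so that $E_\alpha=S$. Let $\beta$ be carried by the edges of the paths. On either side, the edge between the levels $\gamma^{2l}$ and $\gamma^{2l+2}$ has conductance $3/((1-\gamma)\gamma^l)$. Each crossing edge has conductance $3M$. Along a path the reciprocals of the conductances sum to at most $1$, so (\ref{energy}) follows from the Cauchy-Schwarz inequality.

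The descending and ascending edges have total mass at most $6\tau/(1-\gamma)^2<1/8$. The crossing edges of one path have mass at most $6M^2\gamma^{2L}$. Given $M$, choose $L$ to make this less than $1/(8r)$. Now add to $\beta$ isolated edges on new vertices, with the same weight ratios, to raise these masses to exactly $1/8$ and $1/(8r)$. This preserves (\ref{energy}) and gives $|\beta|=1/4$. By Lemma \ref{net}, $\delta(S)\le\delta(E_\beta)$.

After merging, $E_\beta$ is a pair on $2r+3$ letters. As $M\to\infty$ it converges inside $\Gamma_{2r+3}\times\Gamma_{2r+3}$ to a splitting of $S_\gamma$. This proves (\ref{swap}). By continuity on $\Gamma_3$, $\delta(S_\gamma)\to0$ as $\gamma\to1$. Hence the supremum $\omega_0(t)$ of $\delta$ over swaps of mass at most $t$ tends to $0$ with $t$.

Now let $P,Q$ agree outside a set of probability $t<1/3$, and let $U,V$ be their restrictions to that set. Square brackets will denote concatenation, followed by one entry $1-3t$. Invariance and the triangle inequality give
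\begin{align*}
\delta(P,Q)&=\delta([U,U,V],[U,V,V])\\
&\le\delta([U,U,V],[V,V,U])+\delta([V,V,U],[U,V,V]),\\
\delta([U,U,V],[V,V,U])&=\delta([2U,V],[2V,U])\\
&\le\delta([2U,V],[V,2U])+\delta([V,2U],[2V,U]).
\end{align*}
The three pairs that remain are, after merging, swaps of mass at most $3t$. For the last one the swapped letters are $(t,2t)$ and $(2t,t)$. Thus $\omega(t)\le3\omega_0(3t)$.
\end{proof}

\begin{lemma}\label{ext}
The kernel $\K$ extends continuously to each $\overline\Gamma_n\times\overline\Gamma_n$. The extension is positive definite and invariant, with $0\le t\le1$ allowed in a splitting.
\end{lemma}

\begin{proof}
Let $P,Q\in\Gamma_n$ both tend to $P^0\in\overline\Gamma_n$, where, say, $p_1^0>0$. Fix a small $t>0$ and split the first outcome in the proportions $1-t$ and $t$. Let $Y$ consist of the second piece and the zeros of $P^0$. Form $\widetilde P$ and $\widetilde Q$ by spreading $P(Y)$ and $Q(Y)$ uniformly over $Y$. Eventually $P(Y),Q(Y)\le2t$, and then
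\[
\delta(P,Q)\le2\omega(2t)+\delta(\widetilde P,\widetilde Q).
\]
The distributions $\widetilde P,\widetilde Q$ tend to the same point of the open simplex $\Gamma_{n+1}$, so the last term tends to $0$. By Lemma \ref{small}, $\delta(P,Q)\to0$. Thus $v$ has a limit at every point of $\overline\Gamma_n$, and these limits define a continuous extension. The other properties pass to the limit.
\end{proof}

\subsection*{3.2. Expansion in Power Series}

A \textit{block} is a pair $E=(U,V)$ of nonnegative vectors of the same length. Its \textit{masses} $|U|,|V|$ are the sums of their entries. We write $tE=(tU,tV)$, and $\oplus$ for concatenation. When $|U|,|V|\le1$, define
\[
F(E)=F(U,V)=\K\big(E\oplus(1-|U|,0)\oplus(0,1-|V|)\big).
\]
On pairs of probability distributions $F$ agrees with $\K$.

\begin{lemma}\label{F}
The function $F$ has the following properties, whenever the masses are at most $1$.
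\begin{itemize}
\item[(i)] It is continuous for each length and does not depend on the order of the blocks. Blocks $(U,0)$ and $(0,V)$ may be deleted, and
\[
F(E\oplus tE'\oplus t'E')=F(E\oplus(t+t')E').
\]
\item[(ii)] $F(U,U)=\Theta(|U|)$ for a continuous function $\Theta$ on $[0,1]$.
\item[(iii)] All matrices $[F(U_a,U_b)]$ are positive semidefinite.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{ext} by merging letters. For (iii), complete each $U_a$ to distributions $P_{a,1},\dots,P_{a,N}$, where $P_{a,c}$ puts the missing mass on an outcome of its own. Then $\K(P_{a,c}\|P_{b,c'})=F(U_a,U_b)$ unless $(a,c)=(b,c')$. Give $P_{a,c}$ the coefficient $z_a/N$ in the positive quadratic form of $\K$, and let $N\to\infty$. The exceptional terms contribute $O(1/N)$, so $\sum_{a,b}z_a\bar z_bF(U_a,U_b)\ge0$.
\end{proof}

The next proof adapts the method of finite differences known for functions that preserve positive matrices \cite{ac,vas}.

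\begin{lemma}\label{series}
We have $\Theta(t)=\sum_{k\ge0}a_kt^k$ with $a_k\ge0$ and $\sum_ka_k<\infty$. For arbitrary blocks $E_l=(U_l,V_l)$ the derivative
\[
F_k(E_1,\dots,E_k)=\frac1{k!}\,\partial_{t_1}\cdots\partial_{t_k}F(t_1E_1\oplus\dots\oplus t_kE_k)\Big|_{t=0+}
\]
exists, and the following hold.
\begin{itemize}
\item[(i)] $F_k$ is symmetric in the blocks, vanishes if some $U_l$ or $V_l$ is zero, and satisfies
\[
F_k(tE\oplus t'E',\dots)=tF_k(E,\dots)+t'F_k(E',\dots),\qquad t,t'\ge0 .
\]
\item[(ii)] For fixed lengths, $F_k$ is a continuous positive definite kernel in the tuples $(U_1,\dots,U_k)$ and $(V_1,\dots,V_k)$.
\item[(iii)] $F(E)=a_0+\sum_{k\ge1}F_k(E,\dots,E)$ if the masses of $E$ are at most $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\nabla_{E'}F(E)=F(E\oplus E')-F(E)$. Take blocks $E_0,\dots,E_k$ with total masses at most $1$. For $S\subseteq\{1,\dots,k\}$, let $U_S$ be $U_0\oplus\dots\oplus U_k$ with each $U_l$, $l\notin S\cup\{0\}$, replaced by zero. Define $V_S$ likewise. By Lemma \ref{F}(i), $F(U_S,V_{S'})=F(E_0\oplus\bigoplus_{l\in S\cap S'}E_l)$. Hence
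\begin{equation}\label{diff}
\nabla_{E_1}\cdots\nabla_{E_k}F(E_0)=\sum_{S,S'}(-1)^{|S|+|S'|}F(U_S,V_{S'}).
\end{equation}
By Lemma \ref{F}(iii), this is a positive definite kernel in $(U_0,\dots,U_k)$ and $(V_0,\dots,V_k)$.

Its diagonal values are the differences of $\Theta$ at $|U_0|$ with steps $|U_1|,\dots,|U_k|$. These are therefore nonnegative, and Bernstein's theorem gives the expansion of $\Theta$. If both total masses are at most $\theta<1$, the Cauchy-Schwarz inequality for (\ref{diff}) and the mean value theorem give
\begin{equation}\label{bound}
|\nabla_{E_1}\cdots\nabla_{E_k}F(E_0)|\le\Theta^{(k)}(\theta)\prod_{l=1}^k\sqrt{|U_l||V_l|}.
\end{equation}

For any finite list of blocks, consider $G(t)=F(\bigoplus_jt_jE_j)$ on the convex set of $t\ge0$ where both total masses are at most $\theta$. By Lemma \ref{F}(i), a difference of $G$ with step $\varepsilon$ in $t_j$ is the operation $\nabla_{\varepsilon E_j}$. So (\ref{bound}) shows that every distributional derivative of $G$ is bounded on the interior of this set. Thus $G$ is smooth there, and all its derivatives are Lipschitz and extend to the boundary. In particular $F_k$ exists, and (i) follows from Lemma \ref{F}(i) and the chain rule.

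The bound (\ref{bound}) of order $k+1$ shows that
\[
F_k(E_1,\dots,E_k)=\frac{1}{k!\,\varepsilon^k}\nabla_{\varepsilon E_1}\cdots\nabla_{\varepsilon E_k}F(0,0)+O(\varepsilon),
\]
uniformly for blocks of bounded masses. This proves (ii).

For (iii), put $G(t)=F(tE)$ for $0\le t\le1$. Then $G^{(k)}(0)=k!F_k(E,\dots,E)$, and (\ref{bound}) gives $|G^{(k)}(t)|\le\Theta^{(k)}(t)$ for $t<1$. The integral remainders in Taylor's formula for $G$ are thus dominated by those for $\Theta$, which tend to $0$. So $G$ is the sum of its Taylor series on $[0,1)$. Since $|F_k(E,\dots,E)|\le a_k$ and $G$ is continuous, we may let $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each $B_\lambda$ is the inner product of the unit vectors $(p_j^{1/2+\ii\lambda})_j$ and $(q_j^{1/2+\ii\lambda})_j$. It is also continuous and invariant. These properties pass to products and, by dominated convergence, to (\ref{rep}).

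Conversely, let $\K$ have the three properties. Let $e_x$ be the one-letter block $(e^{x/2},e^{-x/2})$, so that a letter $(p,q)$ equals $\sqrt{pq}\,e_{\ln(p/q)}$. Put
\[
\kappa_k(x_1,\dots,x_k)=F_k(e_{x_1},\dots,e_{x_k}).
\]
This function is continuous and symmetric, and $\kappa_k(0)=a_k$. On the one-letter blocks $(e^{y_l},e^{y'_l})$ the value of $F_k$ is
\[
e^{\sum_l(y_l+y_l')/2}\,\kappa_k(y-y').
\]
Hence $\kappa_k$ is positive definite, by Lemma \ref{series}(ii). Bochner's theorem gives $\kappa_k(x)=\int e^{\ii\lambda\cdot x}d\mu_k(\lambda)$, where $\mu_k$ is permutation invariant and has mass $a_k$. For $E=(P,Q)$, Lemma \ref{series}(i) gives
\begin{align*}
F_k(E,\dots,E)&=\sum_{j_1,\dots,j_k}\Big(\prod_l\sqrt{p_{j_l}q_{j_l}}\Big)\,
\kappa_k\Big(\ln\frac{p_{j_1}}{q_{j_1}},\dots,\ln\frac{p_{j_k}}{q_{j_k}}\Big)\\
&=\int\prod_lB_{\lambda_l}(P\|Q)\,d\mu_k(\lambda).
\end{align*}
Now (\ref{rep}) follows from Lemma \ref{series}(iii).

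Any representation (\ref{rep}) persists on the closed simplices. It therefore expresses $F(\bigoplus_{l\le k}t_le_{x_l})$ as a power series in $t$. The constant term is $a_0$, and the coefficient of $t_1\cdots t_k$ is $k!\int e^{\ii\lambda\cdot x}d\mu_k$. This proves uniqueness.
\end{proof}

\begin{remark}
Continuity cannot be omitted, as the indicator of $P=Q$ shows. The $B_\lambda$ are matrix coefficients of the familiar representations in $L^2$ of the group of nonsingular transformations of a measure space (see Neretin \cite{ner}), but no representation theory is used above.
\end{remark}

\section{Hilbertian Divergence Measures and Their Bounds}

\begin{theorem}\label{div}
A measure $D$ is continuous, invariant and Hilbertian if and only if
\begin{equation}\label{drep}
D(P\|Q)=\sum_{k\ge1}\int_{\R^k}\Big(1-\re\prod_{l=1}^kB_{\lambda_l}(P\|Q)\Big)d\mu_k(\lambda),
\end{equation}
with measures $\mu_k$ as in Theorem \ref{main}. In particular, every such measure is bounded.
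\end{theorem}

\begin{proof}
Expression (\ref{drep}) is $\frac12\delta^2$ for the kernel (\ref{rep}), so it has the three properties.

Conversely, apply Theorem \ref{main} to $e^{-\varepsilon D}$. Removing the constant term, we can write $1-e^{-\varepsilon D}=b_\varepsilon-\K_\varepsilon$, where $b_\varepsilon\ge0$, $\K_\varepsilon$ is positive definite and $|\K_\varepsilon|\le b_\varepsilon B$. Hence $\varepsilon D\ge b_\varepsilon h$. Evaluating at one pair $P\ne Q$ shows that $b_\varepsilon/\varepsilon$ is bounded. Along a sequence $\varepsilon\to0$ it converges to some $b$, and $b-D=\lim\K_\varepsilon/\varepsilon$ is positive definite. It is also continuous and invariant. Apply Theorem \ref{main} to $b-D$, subtract from the value at $P=Q$, and take real parts.
\end{proof}

The next theorem shows that the best constants comparing such a measure with $h$ are always found at the two extremes, where the distributions are nearly disjoint or nearly equal.

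\begin{theorem}\label{ineq}
Let $D$ be continuous, invariant and Hilbertian. The limits
\[
m=\lim_{B(P\|Q)\to0}D(P\|Q)<\infty,\qquad
M=\lim_{Q\to P}\frac{D(P\|Q)}{h(P\|Q)}\le\infty
\]
exist, and $M$ does not depend on $n$ or on $P\in\Gamma_n$. For all $P\ne Q$,
\begin{equation}\label{mM}
m\,h(P\|Q)\le D(P\|Q)\le M\,h(P\|Q),
\end{equation}
and both constants are best possible.
\end{theorem}

\begin{proof}
Put $m=\sum_k\mu_k(\R^k)$ and $M=\sum_k\int\sum_l(1+4\lambda_l^2)\,d\mu_k$. From (\ref{drep}), $|D-m|\le mB$. This gives the first limit and the lower bound.

With $x_j=p_j/q_j$, Taylor's formula gives
\[
1-B_\lambda=\big(\tfrac14+\lambda^2\big)\sum_jq_j\int_1^{x_j}(x_j-u)\,u^{-3/2+\ii\lambda}\,du .
\]
Comparing with $\lambda=0$, we get $|1-B_\lambda|\le(1+4\lambda^2)h$, and $(1-B_\lambda)/h\to1+4\lambda^2$ as $Q\to P$. Also
\[
1-\prod_lB_{\lambda_l}=\sum_l(1-B_{\lambda_l})\prod_{l'<l}B_{\lambda_{l'}}.
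\]
So the integrand of (\ref{drep}), divided by $h$, lies between $0$ and $\sum_l(1+4\lambda_l^2)$ and tends to the latter. This gives the upper bound, and Fatou's lemma then gives the second limit. The two limits show that the constants are best possible.
\end{proof}

For $D=\Delta$ and $D=I$, (\ref{mM}) gives the known inequalities $2h\le\Delta\le4h$ and $h\ln2\le I\le h$.

For a convex $f:(0,\infty)\to\R$ with $f(1)=0$, Csisz\'ar's \textit{$f$-divergence} is $C_f(P\|Q)=\sum_jq_jf(p_j/q_j)$. For the measures of Theorem \ref{div}, this sum form is a consequence of convexity.

\begin{corollary}
If a continuous invariant Hilbertian measure $D$ is convex in the pair $(P,Q)$, then it is an $f$-divergence, and
\[
D=\tfrac12\int_\R\big(\tfrac14+\lambda^2\big)\V_{1/2+\ii\lambda}\,d\mu_1(\lambda).
\]
\end{corollary}

\begin{proof}
Convexity persists on the closed simplices. Put $a_k=\mu_k(\R^k)$. At $P=(1-t,t,0)$ and $Q=(1-t,0,t)$ we have $D=\sum_ka_k(1-(1-t)^k)$. This is convex in $t$ only if $a_k=0$ for all $k\ge2$. The formula now follows from (\ref{Bl}), and $D=C_f$ with
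\[
f(x)=\int\Big(\frac{1+x}2-\sqrt x\cos(\lambda\ln x)\Big)d\mu_1(\lambda).
\]
At $P=(\varepsilon x,1-\varepsilon x,0)$ and $Q=(\varepsilon,0,1-\varepsilon)$, the value of $D$ is $\varepsilon f(x)$ plus an affine function of $x\in(0,1/\varepsilon)$. Hence $f$ is convex.
\end{proof}

\section{Kernels Based on Csisz\'ar's $f$-Divergence}

\subsection*{5.1. Functions of an $f$-Divergence}

Let $f$ be convex and not affine, with $f(1)=0$. Put $f_0=f(0+)$, $f_\infty=\lim_{x\to\infty}f(x)/x$ and $c_f=f_0+f_\infty\le\infty$. When $c_f<\infty$, set
\[
\eta(x)=f_0+f_\infty x-f(x),\qquad\kappa_f(x)=e^{-x/2}\eta(e^x).
\]
The function $\eta$ is concave and positive, with $\eta(0+)=0$, $\eta(1)=c_f$, and $\eta(x)/x\to0$ at infinity. We have
\begin{equation}\label{Cf}
C_f(P\|Q)=c_f-\sum_j\sqrt{p_jq_j}\,\kappa_f\Big(\ln\frac{p_j}{q_j}\Big).
\end{equation}
Each summand equals $q_j\eta(p_j/q_j)$ and extends continuously by $0$ to $p_jq_j=0$. Whether or not $c_f$ is finite, the values of $C_f$ on the open simplices fill $[0,c_f)$.

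\begin{theorem}\label{fun}
For such an $f$, the following are equivalent:
\begin{itemize}
\item[(i)] $g(C_f)$ is positive definite for some nonconstant continuous function $g:[0,c_f)\to\R$;
\item[(ii)] $C_f$ is Hilbertian;
\item[(iii)] $c_f<\infty$ and $\kappa_f$ is a positive definite function on $\R$.
\end{itemize}
When they hold, a continuous real $g$ makes $g(C_f)$ positive definite if and only if
\begin{equation}\label{g}
g(u)=\sum_{k\ge0}a_k(1-u/c_f)^k,\qquad a_k\ge0,\quad\sum_ka_k<\infty .
\end{equation}
\end{theorem}

The equivalence of (ii) and (iii) is essentially Fuglede's theorem \cite{fug}. What we add is the equivalence with (i) and the necessity of (\ref{g}).

\begin{proof}
If (iii) holds, then $c_f-C_f=\int B_\lambda\,d\mu$ by (\ref{Cf}) and Bochner's theorem. This kernel is positive definite, which gives (ii) and the sufficiency of (\ref{g}). If (ii) holds, then (i) holds with $g(u)=e^{-u}$.

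Now let $g$ be continuous and $\K=g(C_f)$ positive definite. Suppose that $f_0=\infty$. Given $u>0$ and $0<\varepsilon<1$, there is $\varepsilon'\in(0,\varepsilon)$ such that $C_f=u$ at $P=(\varepsilon',1-\varepsilon')$, $Q=(\varepsilon,1-\varepsilon)$. As $\varepsilon\to0$, both distributions tend to $(0,1)$. By Lemma \ref{ext}, $g(u)=g(0)$, so $g$ is constant. The case $f_\infty=\infty$ follows by exchanging $P$ and $Q$.

So let $c_f<\infty$. For $t\ne0$ and masses at most $1$, continuity and (\ref{Cf}) give
\[
F\Big(\bigoplus_lt_le_{x_l}\Big)=g\Big(c_f-\sum_lt_l\kappa_f(x_l)\Big).
\]
A single block $te_0$ yields $g(c_f-c_ft)=\Theta(t)$, which is (\ref{g}). Substituting (\ref{g}) and differentiating, we find
\[
\kappa_k(x_1,\dots,x_k)=a_k\prod_l\big(\kappa_f(x_l)/c_f\big).
\]
If $g$ is not constant, then $a_k>0$ for some $k\ge1$. Since $x\mapsto\kappa_k(x,0,\dots,0)$ is positive definite, (iii) follows.
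\end{proof}

\subsection*{5.2. The Measures $\V_s$ and $\W_s$}

\begin{theorem}\label{types}
Let $s$ be real.
\begin{itemize}
\item[(i)] $\sqrt{\V_s}$ is a metric on every $\Gamma_n$ if and only if $s=1/2$. This is also the only value for which $\V_s$ is Hilbertian.
\item[(ii)] $\sqrt{\W_s}$ is a metric on every $\Gamma_n$ if and only if $s^2+3s\le1$.
\item[(iii)] $\W_s$ is Hilbertian if and only if $-2\le s\le0$.
\end{itemize}
\end{theorem}

\begin{proof}
The measures $h$, $\V_s$ and $\W_s$ have generators $f_h(x)=\frac12(\sqrt x-1)^2$, $\phi_s$ and $\psi_s$. Each satisfies $f(x)=xf(1/x)$ and $f(1)=f'(1)=0$. From \cite{tan},
\[
\phi_s''(x)=x^{s-2}+x^{-s-1},\qquad\psi_s''(x)=2^{-s-1}(x^{-s-1}+1)(1+x)^{s-2}.
\]
With $x=e^{2y}$ this gives
\begin{equation}\label{ratio}
\frac{\phi_s''}{8f_h''}=\cosh((2s-1)y),\qquad
\frac{\psi_s''}{f_h''}=\cosh((s+1)y)\cosh^{s-2}y .
\end{equation}
The second ratio is $1+\frac12(s^2+3s-1)y^2+O(y^4)$.

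Let $f$ be $\phi_s/8$ or $\psi_s$, and put $\delta_f(p,q)=\sqrt{qf(p/q)}$. Suppose that $\sqrt{C_f}$ is a metric. Applying it to distributions $(\varepsilon p,1-\varepsilon p)$ and letting $\varepsilon\to0$ shows that $\delta_f$ obeys the triangle inequality on $(0,\infty)$. Since $f/f_h\to1$ at $x=1$, finer and finer subdivision of the interval between $p$ and $q$ gives $\delta_f(p,q)\le|\sqrt p-\sqrt q|/\sqrt2$. That is, $f\le f_h$. By (\ref{ratio}), this fails near $x=1$ for $\phi_s/8$ if $s\ne1/2$, and for $\psi_s$ if $s^2+3s>1$. Since $\V_{1/2}=8h$, we have proved (i) and the necessity in (ii).

For sufficiency we use the criterion of Kafka, \"Osterreicher and Vincze \cite{kov}, and include its short proof. Let $s^2+3s\le1$ and $f=\psi_s$. For $y\ge0$,
\[
(s+1)\tanh((s+1)y)\le\max\{1,(s+1)^2\}\tanh y\le(2-s)\tanh y .
\]
So $f''/f_h''$ is nonincreasing on $(1,\infty)$. By the monotone form of l'H\^opital's rule, applied twice, so is $R=f/f_h$. We have $R(1/x)=R(x)$ and
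\[
\delta_f(p,q)=|\sqrt p-\sqrt q|\sqrt{R(p/q)/2}.
\]
Hence $\delta_f(p,q)\le\delta_f(p,u)+\delta_f(u,q)$ when $u$ lies between $p$ and $q$. For other $u$, one of the two terms is already at least $\delta_f(p,q)$, by convexity of $f$. Minkowski's inequality completes (ii).

For (iii), part (ii) allows us to assume $s<1/2$. Then $c_f<\infty$ and $\eta(x)=O(x^{1-s}+x|\ln x|)$ as $x\to0$. So the even function $\kappa_f$ decays exponentially, and it is positive definite exactly when its Fourier transform is nonnegative. We integrate by parts twice, the boundary terms vanishing because $0\le x\eta'\le\eta$, and evaluate two beta integrals:
\begin{align*}
\int_\R\kappa_f(x)e^{\ii\lambda x}dx
&=\frac1{\frac14+\lambda^2}\int_0^\infty\psi_s''(x)\,x^{1/2+\ii\lambda}dx\\
&=\frac{2^{-s}\,\re\big[\Gamma(\frac12-s+\ii\lambda)\,\Gamma(\frac32-\ii\lambda)\big]}{(\frac14+\lambda^2)\,\Gamma(2-s)} .
\end{align*}
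By the series for $\Gamma'/\Gamma$, the product in brackets has argument
\[
\vartheta_s(\lambda)=\int_{3/2}^{1/2-s}\sum_{j\ge0}\frac{\lambda}{(u+j)^2+\lambda^2}\,du .
\]
For $\lambda>0$ this decreases in $s$, from $\arctan(2\lambda/3)$ at $s=-2$ to $-\arctan(2\lambda)$ at $s=0$. Thus $|\vartheta_s|<\pi/2$ for $-2\le s\le0$, and the transform is positive.

For every $s<1/2$ we have $\vartheta_s(0)=0$, and $\vartheta_s(\lambda)\to-(1+s)\pi/2$ as $\lambda\to\infty$. If $|1+s|>1$, continuity gives a $\lambda$ with $\cos\vartheta_s(\lambda)<0$. Theorem \ref{fun} now yields (iii).
\end{proof}

\begin{remark}
Theorems \ref{fun} and \ref{types} divide the chain (\ref{chain}) at $h$.
\begin{itemize}
\item[(i)] The continuous real functions of $\Delta$, $I$ or $h$ that are positive definite on every $\Gamma_n$ are the power series in $1-\Delta/2$, $1-I/\ln2$ or $1-h$, respectively, with summable nonnegative coefficients.
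\item[(ii)] No nonconstant continuous real function of $d$, $J$, $T$ or $\Psi$ is positive definite on every $\Gamma_n$.
\item[(iii)] The Hilbertian range $-2\le s\le0$ is the range in which $\W_s\le h$ was proved in \cite{tan}. The metric property sought in \cite{dct} holds only in the ranges of Theorem \ref{types}.
\end{itemize}
\end{remark}

\section{Extension to Density Matrices}

Now replace $\Gamma_n$ by the positive definite complex $n\times n$ matrices of trace one. Continuity, positive definiteness and the Hilbertian property are defined as before, for all $n$. A kernel is \textit{invariant} if it is unchanged by simultaneous unitary conjugation, and by replacing a common diagonal block $(U,V)$ of the pair with $(tU,tV)\oplus((1-t)U,(1-t)V)$. Both operations can be performed and reversed by quantum channels, so data processing again implies invariance. We identify distributions with diagonal matrices.

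The Fisher metric has infinitely many monotone extensions to density matrices (Petz \cite{pet2}). For the kernels studied here the extension is unique.

\begin{theorem}\label{quantum}
Theorems \ref{main} and \ref{div} hold for density matrices, with
\[
B_\lambda(\rho\|\sigma)=\Tr\rho^{1/2+\ii\lambda}\sigma^{1/2-\ii\lambda}.
\]
Thus a continuous invariant kernel on distributions that is positive definite (respectively, Hilbertian) has exactly one extension to density matrices with the same three properties.
\end{theorem}

\begin{proof}
The new $B_\lambda$ is continuous and invariant, and is a Hilbert-Schmidt inner product of unit vectors. So (\ref{rep}) and (\ref{drep}) have the required properties.

Conversely, let $\K=\langle v(\cdot),v(\cdot)\rangle$ be continuous, invariant and positive definite. For any density matrix $\rho$, singular or not, the matrices $\rho_t=(1-t)\rho+t\mathbf 1/n$, $0<t\le1$, commute with one another. By unitary invariance and Lemma \ref{ext}, $v(\rho_t)$ is Cauchy as $t\to0$, uniformly in $\rho$. Hence $\K$ extends continuously to singular matrices.

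Take blocks to be pairs of positive semidefinite matrices, with traces as masses. Lemma \ref{F} holds with the same proof, after diagonalizing blocks of the form $(U,0)$, $(0,V)$ or $(U,U)$. Lemma \ref{series} used only Lemma \ref{F}, so it holds too. Moreover, $F_k$ is unchanged by unitary conjugation of any one block.

Fix $E_2,\dots,E_k$ and put $L(U,V)=F_k((U,V),E_2,\dots,E_k)$. In a Hilbert space representing the kernel $F_k$, let $\xi(U)$ be the vector of the tuple $(U,U_2,\dots,U_k)$. Suppose $UU'=0$. Splitting the space into the range of $U$ and its orthogonal complement, we obtain from Lemma \ref{series}(i)
\begin{gather*}
\langle\xi(U),\xi(U')\rangle=0,\qquad\|\xi(U+U')\|^2=\|\xi(U)\|^2+\|\xi(U')\|^2,\\
\langle\xi(U+U'),\xi(U)\rangle=\|\xi(U)\|^2,\qquad\langle\xi(U+U'),\xi(U')\rangle=\|\xi(U')\|^2 .
\end{gather*}
Hence $\xi(U+U')=\xi(U)+\xi(U')$, and so $L(U+U',V)=L(U,V)+L(U',V)$ for every $V$. The same holds in the second argument.

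For rank one projections $\Pi,\Pi'$, unitary invariance and deletion of zero blocks give
\[
L(p\Pi,q\Pi')=\ell_{p,q}(\Tr\Pi\Pi'),
\]
where $\ell=\ell_{p,q}$ is continuous, independent of the dimension, and $\ell(0)=0$. We now use an elementary case of Gleason's frame function argument \cite{gle}. Expanding $L(p\mathbf 1,q\Pi')$ in the various orthonormal bases of $\mathbb C^3$ shows that $\ell(t_1)+\ell(t_2)+\ell(t_3)$ is constant for $t_j\ge0$ with $t_1+t_2+t_3=1$. Thus $\ell$ is additive, and $\ell(t)=t\,\ell(1)$.

Take spectral decompositions $U=\sum_ap_a\Pi_a$ and $V=\sum_bq_b\Pi'_b$ into rank one projections, and put $t_{ab}=\Tr\Pi_a\Pi'_b$. We have shown that $L(U,V)=\sum_{a,b}t_{ab}\,\ell_{p_a,q_b}(1)$. This is the value of $L$ on the diagonal block with letters $(t_{ab}p_a,t_{ab}q_b)$, which is the Nussbaum-Szko{\l}a pair of $(U,V)$ \cite{ns}.

Make this replacement in each of the $k$ arguments in turn, and use Lemma \ref{series}(iii). We get
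\begin{equation}\label{NS}
\K(\rho\|\sigma)=\K(P\|Q),
\end{equation}
where $(P,Q)$ is the Nussbaum-Szko{\l}a pair of $(\rho,\sigma)$. Since $B_\lambda(P\|Q)=B_\lambda(\rho\|\sigma)$, Theorem \ref{main} gives (\ref{rep}). For a Hilbertian $D$, apply (\ref{NS}) to $e^{-D}$ and Theorem \ref{div} to the diagonal restriction of $D$.
\end{proof}

For a Hilbertian $f$-divergence, the unique extension is Petz's quasi-entropy $\sum_{a,b}t_{ab}q_bf(p_a/q_b)$ \cite{pet1}. Every other continuous invariant extension is excluded. We give three examples, without claiming priority for the individual cases.

\begin{corollary}
No nonconstant continuous real function of the trace distance, of the fidelity $\Tr|\sqrt\rho\sqrt\sigma|$, or of the quantum Jensen-Shannon divergence (defined by the von Neumann entropy) is positive definite in all dimensions.
\end{corollary}

\begin{proof}
Replace the fidelity by one minus the fidelity, and scale each of the three measures to have supremum $1$. Each is invariant, is continuous on all density matrices, and restricts to an $f$-divergence. A function as in the statement would be strictly monotone, by (\ref{g}). So by (\ref{NS}) the measure would agree, on non-orthogonal states, with its value on the Nussbaum-Szko{\l}a pair.

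For pure states with $\Tr\rho\sigma=1/4$ that value is $3/4$. The three measures instead take the values $\sqrt3/2$, $1/2$ and $2-\frac34\log_23$.
\end{proof}

\begin{remark}
All dimensions are needed here. Bri\"et and Harremo\"es \cite{bh} showed that the quantum Jensen-Shannon divergence is a squared Hilbert distance for qubits and for pure states. We have not treated a single fixed dimension, nor determined which measures $\mu_k$ make (\ref{drep}) obey the data processing inequality.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ac} T. ANDO and M.-D. CHOI, Non-linear completely positive maps, in \textit{Aspects of Positivity in Functional Analysis}, North-Holland, 1986, 3-13.

\bibitem{bh} J. BRI\"ET and P. HARREMO\"ES, Properties of classical and quantum Jensen-Shannon divergence, \textit{Phys. Rev. A}, \textbf{79}(2009), 052311.

\bibitem{che} N. N. CHENTSOV, \textit{Statistical Decision Rules and Optimal Inference}, Amer. Math. Soc., 1982.

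\bibitem{dct} G. A. T. F. DA COSTA and I. J. TANEJA, Generalized symmetric divergence measures and metric spaces, arXiv:1105.2707, 2011.

\bibitem{enf} P. ENFLO, On a problem of Smirnov, \textit{Ark. Mat.}, \textbf{8}(1969), 107-109.

\bibitem{fug} B. FUGLEDE, Spirals in Hilbert space: with an application in information theory, \textit{Expo. Math.}, \textbf{23}(2005), 23-45.

\bibitem{ft} B. FUGLEDE and F. TOPS{\O}E, Jensen-Shannon divergence and Hilbert space embedding, \textit{Proc. IEEE Int. Symp. Inform. Theory}, 2004.

\bibitem{gle} A. M. GLEASON, Measures on the closed subspaces of a Hilbert space, \textit{J. Math. Mech.}, \textbf{6}(1957), 885-893.

\bibitem{hb} M. HEIN and O. BOUSQUET, Hilbertian metrics and positive definite kernels on probability measures, \textit{Proc. AISTATS}, 2005, 136-143.

\bibitem{kov} P. KAFKA, F. \"OSTERREICHER and I. VINCZE, On powers of $f$-divergences defining a distance, \textit{Studia Sci. Math. Hungar.}, \textbf{26}(1991), 415-422.

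\bibitem{mar} A. F. T. MARTINS, N. A. SMITH, E. P. XING, P. M. Q. AGUIAR and M. A. T. FIGUEIREDO, Nonextensive information theoretic kernels on measures, \textit{J. Mach. Learn. Res.}, \textbf{10}(2009), 935-975.

\bibitem{ner} Yu. A. NERETIN, \textit{Categories of Symmetries and Infinite-Dimensional Groups}, Oxford Univ. Press, 1996.

\bibitem{ns} M. NUSSBAUM and A. SZKO{\L}A, The Chernoff lower bound for symmetric quantum hypothesis testing, \textit{Ann. Statist.}, \textbf{37}(2009), 1040-1057.

\bibitem{pet1} D. PETZ, Quasi-entropies for finite quantum systems, \textit{Rep. Math. Phys.}, \textbf{23}(1986), 57-65.

\bibitem{pet2} D. PETZ, Monotone metrics on matrix spaces, \textit{Linear Algebra Appl.}, \textbf{244}(1996), 81-96.

\bibitem{sch1} I. J. SCHOENBERG, Metric spaces and positive definite functions, \textit{Trans. Amer. Math. Soc.}, \textbf{44}(1938), 522-536.

\bibitem{sch2} I. J. SCHOENBERG, Positive definite functions on spheres, \textit{Duke Math. J.}, \textbf{9}(1942), 96-108.

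\bibitem{tan} I. J. TANEJA, Generalized symmetric divergence measures and inequalities, arXiv:math/0501301, 2005.

\bibitem{vas} H. L. VASUDEVA, Positive definite matrices and absolutely monotonic functions, \textit{Indian J. Pure Appl. Math.}, \textbf{10}(1979), 854-858.

\bibitem{wid} D. V. WIDDER, \textit{The Laplace Transform}, Princeton Univ. Press, 1941.

\end{thebibliography}
\end{document}
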